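# Switching Cost of Sign Compensation for MIMO Systems with Unknown Control Direction: A Three-Halves Power Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of switches needed by a deterministic wrapper that compensates $m$ unknown constant input signs and preserves the magnitude of a nominal controller. Let $c>1$ bound the ratio of the sign-mismatch terms to the nominal Lyapunov dissipation, and put $a=1-1/c$. Counting sign patterns suggests a cost of about $\exp(a^2m/2)$ for small $a$. We show that every stabilizing wrapper needs at least $0.8\exp(0.15\,a^{3/2}m)-1$ switches on some linear time-varying plant. The proof uses a prior on the signs made of independent identical modules. For such priors the power $3/2$ is sharp: as the number of modules grows, $\exp(O(a^{3/2}\ln(1/a))\,m)$ switches suffice, for small $a$, either to stabilize or to exclude half of the prior mass. The converse follows from a new entropy inequality on the Boolean cube. We do not prove a matching upper bound for arbitrary priors. The construction also reduces the number of seeds needed by one-bit somewhere extractors.

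**Keywords:** switching control; unknown control direction; fundamental limitations; MIMO systems; relative entropy.

## 1. Introduction

A feedback law designed for known actuator polarities can destabilize a plant in which some of them are reversed. With $m$ inputs there are $2^m$ possible sign configurations, and an adaptive scheme must decide how many of them to try.

Nussbaum [1] showed that stabilization is possible without sign information. Multivariable solutions use coordinated Nussbaum gains [2] or monitoring functions [3]. Supervisory schemes discard the candidates that the data falsify [4,5]. Recently, Gutiérrez-Oribio and Stefanou [6] proposed a wrapper that changes only the signs of a given nominal control. Their scalar scheduler guarantees convergence but cycles through all $2^m$ patterns. Their vector scheduler has linear complexity but only a conditional guarantee. They leave open the design of coordinated schedulers of near-linear complexity.

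Exponential lower bounds are known for the control of fully unknown linear systems [7], but they do not cover this setting. Here a stabilizing law and its Lyapunov function are known, and a pattern with a few wrong signs may still be stabilizing. If all channels carry equal load, a pattern works for every sign vector at Hamming distance below $m/(2c)$, where $c$ is the constant $c_M$ of [6]. This suggests that the cost is the size of a covering code [8], which is about $e^{mI(a)}$, where

$$
a=1-\frac1c,\qquad I(a)=\frac{1+a}{2}\ln(1+a)+\frac{1-a}{2}\ln(1-a)\sim\frac{a^2}{2}\quad(a\to0). \tag{1}
$$

The contribution of this paper is to show that this prediction has the wrong order. To our knowledge, the following results are new.

1. Every deterministic wrapper that stabilizes the class of [6] has worst-case switching exponent at least $0.15\,a^{3/2}$ per input (Theorem 1). This exceeds $I(a)$ by an unbounded factor as $c\downarrow1$.
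2. Every probability law on $\{\pm1\}^k$ can be changed so that all $k$ coordinates have bias at least $a$, at relative entropy $O(ka^{3/2}\ln(1/a))$ for small $a$ (Theorem 2).
3. For priors made of many independent identical modules, the worst exponent for stabilizing or halving the prior is $a^{3/2}$, up to a factor $O(\ln(1/a))$, as $c\downarrow 1$ (Theorem 3).

The closest mathematical work is that of Aggarwal et al. [9] on somewhere extractors. For entropy gap $g$ and error $\varepsilon$, they prove that $\Omega(g/\varepsilon)$ seeds are necessary, and they attain this bound when $g$ is bounded. For large $g$, the best upper bound known to us is the $O(g/\varepsilon^2)$ given by ordinary extractors [10]. Our modules borrow from [9] the idea of a slowly varying family of tests whose bias must pass near zero. Products of short families of this kind need only $O((g+\log(1/\varepsilon))\varepsilon^{-3/2})$ seeds, provided the min-entropy is not too small (Corollary 1).

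## 2. Problem statement

We use the model of [6] with a constant unknown sign vector $s\in\{\pm1\}^m$:

$$
\dot\sigma=(I+\Delta)B_0\operatorname{diag}(s)\,u+\phi(\sigma,t),\qquad \dot\nu=f_2(\sigma,\nu). \tag{2}
$$

Here $B_0$ has full row rank and columns $b_i$, and $\|\Delta\|\le\bar\delta$. The nominal control is $q=B_0^+f_1(\sigma,\nu)$. The applied control is $u=\operatorname{diag}(N(t))\,q$, where $N(t)\in\{\pm1\}^m$ is called the *pattern*.

**Assumption 1.** *There are a known $C^1$, positive definite, radially unbounded function $V$ and a known continuous positive definite function $W$ such that*

$$\nabla_\sigma V^\top((I+\Delta)f_1+\phi)+\nabla_\nu V^\top f_2\le -W.$$

**Assumption 2.** *For patterns with finitely many switches, maximal solutions exist and the differential inequalities below hold almost everywhere. Bounded solutions extend forward in time, and those with $\int_0^\infty W\,dt<\infty$ converge to zero.*

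**Assumption 3.** *Let $p=\nabla_\sigma V$ and $\psi_i=|q_i|(|p^\top b_i|+\bar\delta\|p\|\|b_i\|)$. Then $\sum_i\psi_i\le cW$.*

Throughout, $c>1$ and $a=1-1/c$. A wrongly compensated channel adds at most $2\psi_i$ to $\dot V$, so

$$
\dot V\le -W+\sum_i(1-N_is_i)\psi_i . \tag{3}
$$

A *design* is the known data $(B_0,f_1,f_2,V,W,\bar\delta)$, subject to Assumption 3. A plant $(\Delta,\phi,s)$ is *admissible* if Assumptions 1 and 2 hold.

A *wrapper* is a deterministic rule that chooses an initial pattern and changes it at strictly increasing times. Each decision may depend on the design and on the entire exact state history up to that time. Both schedulers of [6] are wrappers.

Let $L(m,c)$ be the least $L$ with the following property. Every design with $m$ inputs has a wrapper that drives the state to zero with at most $L$ switches, for every admissible plant and initial state.

We also consider an easier task. A sign vector is *consistent* at time $t$ if some admissible plant with those signs produces the recorded state under the recorded pattern on $[0,t]$. Given a prior $P$ on $\{\pm1\}^m$, let $H(P,c)$ be the least $L$ such that every design has a wrapper that always achieves one of two outcomes:

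- the state converges to zero with at most $L$ switches;
- at some time $t$, with at most $L$ switches in $[0,t)$, the consistent vectors have $P$-mass at most $1/2$.

Clearly $H(P,c)\le L(m,c)$. A prior is *modular* if $P=\mu^{\otimes d}$ for a law $\mu$ on $\{\pm1\}^k$, so that $m=kd$. The worst modular exponent is

$$
\Gamma(c)=\sup_{k,\mu}\ \limsup_{d\to\infty}\frac{\ln(1+H(\mu^{\otimes d},c))}{kd}.
$$

## 3. Limits of switching sign compensation

For a pattern $N$ and a probability vector $w\in\mathbb R^m$, define

$$
F_{N,w}(s)=\sum_i w_iN_is_i .
$$

The vector $w$ describes how the load is shared among the channels. Two elementary propositions reduce both bounds to questions about $F_{N,w}$. The first is a resisting-oracle argument. The second is a falsification test in the spirit of [4,5].

**Proposition 1.** *Suppose that for every $N$ there is $w(N)$ with $P(F_{N,w(N)}>a)\le\epsilon$. Then*

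$$L(m,c)+1\ge1/\epsilon,\qquad H(P,c)+1\ge1/(2\epsilon).$$

*Both bounds already hold for the plants*

$$
\dot\sigma=A(t)\sigma+\operatorname{diag}(s)u,\qquad q=-\sigma\in\mathbb R^m,\qquad A+A^\top\preceq2aI,\qquad \|A\|\le5, \tag{4}
$$

*with $A$ piecewise continuous.*

**Proof.** Take $V=\|\sigma\|^2/2$, $W=\|\sigma\|^2/c$ and $\bar\delta=0$. Then (4) satisfies Assumptions 1–3, with $\psi_i=\sigma_i^2$. The convergence clause follows from Barbalat's lemma.

Fix a wrapper and an integer $L\ge0$. Present to the wrapper a path $\sigma=\rho e$, where $\rho(0)=1$ and $e$ is a unit vector with nonnegative entries. Whenever a pattern $N$ is selected, including at time zero, move $e$ to $(\sqrt{w_i(N)})_i$ in one time unit, along a great circle at constant speed. Let $\dot\rho=-\rho$ during this transfer, and hold $\sigma$ constant afterwards. A switch during a transfer starts a new transfer from the current point. Continue until the time $t_*$ of switch number $L+1$, with $t_*=\infty$ if there is none.

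Let $G$ be the set of $s$ with $F_{N,w(N)}(s)\le a$ for all patterns used before $t_*$. Then $P(G)\ge1-(L+1)\epsilon$. For $s\in G$, write

$$
\rho^{-1}\big(\dot\sigma+\operatorname{diag}(N_is_i)\sigma\big)=\alpha e+\zeta,\qquad \zeta\perp e .
$$

We have $\alpha=\dot\rho/\rho+\sum_iN_is_ie_i^2$. Hence $\alpha\in[-2,0]$ during transfers and $\alpha\in[-1,a]$ at rest. Also $\|\zeta\|\le\pi/2+1$. Therefore

$$A=\alpha I+\zeta e^\top-e\zeta^\top$$

satisfies the bounds in (4), and the path solves (4). Put $A=0$ after $t_*$. By uniqueness of solutions and causality, this plant reproduces the path in closed loop up to $t_*$.

On any of these plants, either the wrapper switches more than $L$ times or the state is eventually a nonzero constant. Moreover, all of $G$ remains consistent up to $t_*$. Thus stabilization with $L$ switches requires $G=\emptyset$, and the easier task requires $P(G)\le1/2$. ∎

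**Proposition 2.** *Fix $\beta_0\in(a,1)$ and put $\eta=1-c(1-\beta_0)\in(0,1)$. A trial holds a pattern $N$ from time $t_0$ until*

$$V(t)-V(t_0)+\eta\int_{t_0}^tW\,dt'=1.$$

*If the trial never ends, the state converges to zero. If it ends, the record determines a probability vector $w$ such that no $s$ with $F_{N,w}(s)\ge\beta_0$ is consistent.*

**Proof.** If the trial never ends, then $V$ and $\int W$ are bounded, and Assumption 2 applies. Otherwise let $\Theta_i=\int\psi_i$ over the trial and $\Theta=\sum_i\Theta_i$. By (3) and Assumption 3, every consistent $s$ satisfies

$$
1\le-(1-\eta)\int W+\sum_i(1-N_is_i)\Theta_i\le\beta_0\Theta-\sum_iN_is_i\Theta_i .
$$

The true sign vector is consistent, so $\Theta>0$. Take $w_i=\Theta_i/\Theta$. ∎

### 3.1 Staircase modules

Let $k=\lceil5/(4\sqrt a)\rceil-1\ge1$. A *staircase module* has a random height $r\in\{0,\dots,k\}$. Its signs are $s_i=+1$ for $i\le r$ and $s_i=-1$ for $i>r$. Each interior height $1,\dots,k-1$ has probability $a/2$, and the heights $0$ and $k$ share the remaining probability equally.

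Let $P_{m,a}$ consist of $d=\lfloor m/k\rfloor$ independent staircase modules, with any remaining signs fixed at $+1$.

The length $k$ balances two costs. To bias all signs of a module, one can move mass of order $ka$ between the two ends, at relative entropy of order $(ka)^2$. One can also double the mass of an interior height, at relative entropy of order $a$.

**Theorem 1.** *Let $c>1$ and $m\ge1$. For every pattern $N$ there is $w$ such that*

$$
P_{m,a}(F_{N,w}>a)\le e^{-0.19ad}\le1.25\,e^{-0.15a^{3/2}m}. \tag{5}
$$

*Consequently, already on the plants (4),*

$$
L(m,c)\ge0.8\,e^{0.15a^{3/2}m}-1,\qquad \Gamma(c)\ge0.15\,a^{3/2}.
$$

**Proof.** First consider one module and the restriction of $N$ to it. We choose a convex combination $X$ of the variables $N_is_i$ and a number $\lambda>0$ such that

$$
\mathbb E\,e^{\lambda(X-a)}\le e^{-0.19a}. \tag{6}
$$

There are three cases.

*The pattern is not a staircase.* Then $N_i=-1$ and $N_{i+1}=+1$ for some $i$. Take $X=(s_{i+1}-s_i)/2\le0$ and $\lambda=1$.

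*The pattern is the staircase of interior height $i$.* Take $X=(s_i-s_{i+1})/2=\mathbf 1_{\{r=i\}}$ and $\lambda=\ln2$. The left side of (6) is

$$2^{-a}(1+a/2)\le e^{-(\ln2-1/2)a}\le e^{-0.19a}.$$

*The pattern is constant.* Take $X=s_k$ if it is positive and $X=-s_1$ if it is negative. In both cases $\mathbb EX=-(k-1)a/2$. Take $\lambda=a-\mathbb EX=(k+1)a/2$. Hoeffding's lemma bounds the left side of (6) by

$$e^{-\lambda^2/2}\le e^{-25a/128}\le e^{-0.19a}.$$

Now suppose $d\ge1$, and let $(X_j,\lambda_j)$ be the choice for module $j$. Put $\Lambda=\sum_j\lambda_j$. Then $\Lambda^{-1}\sum_j\lambda_jX_j=F_{N,w}$ for a probability vector $w$. Independence gives

$$
\mathbb E\,e^{\Lambda(F_{N,w}-a)}\le e^{-0.19ad}. \tag{7}
$$

Markov's inequality gives the first bound in (5), which is trivial when $d=0$. The second follows from $d\ge m/k-1$ and $1/k>0.8\sqrt a$. Proposition 1 completes the proof. ∎

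**Remark 1.** Theorem 1 counts switches and places no restriction on the number of scheduler states. Since it allows exact measurements and unlimited memory, no deterministic coordination or reset rule avoids it.

### 3.2 Arbitrary modules

A law $\xi$ on $\{\pm1\}^k$ is *$\beta$-biased* if $|\mathbb E_\xi s_i|\ge\beta$ for every $i$. Write $D(\cdot\|\cdot)$ for relative entropy in nats. The next theorem shows that no module is much harder than the staircase.

**Theorem 2.** *For every law $\mu$ on $\{\pm1\}^k$ and every odd $K\ge1$, there is a $\frac1{2K}$-biased law $\xi$ with*

$$
D(\xi\|\mu)\le\frac{18\,k\,(4+\ln K)}{K^{3/2}}. \tag{8}
$$

The proof maximizes over signs, as in Bang's solution of the plank problem [11], but it does so for $K$ samples at once. A sum of $K$ signs never vanishes and is rarely small. Only small sums are expensive to bias, and the cost is shared among the $K$ samples.

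**Proof.** Let $(z^1,\dots,z^K)$ have law $\pi_0=\mu^{\otimes K}$, and put $T_i=\sum_jz^j_i$. Each $T_i$ is an odd integer.

*Step 1: small sums are rare.* For $0<l<K$ and $\theta\in[0,1]$, Stirling's bounds give

$$
\binom Kl\theta^l(1-\theta)^{K-l}\le\sqrt{\frac{K}{2\pi l(K-l)}} .
$$

If $|2l-K|\le K/2$, then $l(K-l)\ge3K^2/16$. Hence $\pi_0(T_i=t)\le K^{-1/2}$ for $|t|\le K/2$. The reciprocals of the positive odd integers up to $K$ sum to at most $1+\frac12\ln K$. Therefore

$$
\mathbb E_{\pi_0}\frac1{|T_i|}\le\frac{2+\ln K}{\sqrt K}+\frac2K\le\frac{4+\ln K}{\sqrt K}. \tag{9}
$$

*Step 2: an extremal change of measure.* For $N\in\{\pm1\}^k$ and $\tau\in[0,1]^k$, define

$$
h_i=\frac1{|T_i|}-2\tau_i+\tau_i^2\big(2|T_i|-N_iT_i\big),\qquad Z(N,\tau)=\mathbb E_{\pi_0}e^{-18\sum_ih_i}.
$$

Note that $h_i\ge(1-\tau_i|T_i|)^2/|T_i|\ge0$. Choose $(N,\tau)$ maximizing $Z$, and let $\pi_1$ have density $e^{-18\sum_ih_i}/Z$ with respect to $\pi_0$. Nonnegativity of the $h_i$, maximality and Jensen's inequality give, in turn,

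$$
D(\pi_1\|\pi_0)\le-\ln Z(N,\tau)\le-\ln Z(N,0)\le18\sum_i\mathbb E_{\pi_0}\frac1{|T_i|}. \tag{10}
$$

*Step 3: every sum is biased.* Fix $i$, and put

$$X=N_iT_i,\qquad x=\mathbb E_{\pi_1}X,\qquad M=\mathbb E_{\pi_1}|X|\ge1.$$

If a change of $(N_i,\tau_i)$ replaces $h_i$ by $h_i'$, maximality gives

$$
\mathbb E_{\pi_1}e^{-18(h_i'-h_i)}\le1. \tag{11}
$$

By Jensen's inequality, $\mathbb E_{\pi_1}h_i'\ge\mathbb E_{\pi_1}h_i$. Thus $\tau_i$ minimizes $-2t+t^2(2M-x)$ over $t\in[0,1]$. Since $2M-x\ge1$, we get $\tau_i=1/(2M-x)$.

Now reverse $N_i$ in (11). This gives $\mathbb E_{\pi_1}e^{-\lambda X}\le1$ with $\lambda=36\tau_i^2>0$. Writing $y_-=\max(-y,0)$, we have $e^{-y}\ge1-y+y_-^2/2$ and $\mathbb E_{\pi_1}X_-=(M-x)/2$. It follows that

$$
x\ge\frac\lambda2\,\mathbb E_{\pi_1}X_-^2\ge\frac\lambda8(M-x)^2=\frac92\left(\frac{M-x}{2M-x}\right)^2 .
$$

If $x<1/2$, then $M\ge2x$, so the last ratio is at least $1/3$. This gives $x\ge1/2$, a contradiction. Hence $\mathbb E_{\pi_1}N_iT_i\ge1/2$ for every $i$.

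*Step 4: passage to one sample.* The law $\pi_1$ is invariant under permutations of the samples. Its common marginal $\xi$ therefore satisfies $\mathbb E_\xi N_is_i\ge1/(2K)$. Since $\pi_0$ is a product law, $K\,D(\xi\|\mu)\le D(\pi_1\|\pi_0)$. Now (9) and (10) give (8). ∎

A wrapper must choose its next pattern after earlier trials have removed an arbitrary part of the prior. The following lemma supplies that pattern. Its proof uses two standard devices, concavification [12] and conditioning on a maximal cylinder [13].

**Lemma 1.** *Let $0<\beta_0<\beta\le1$ and $R\ge0$. Suppose that every law $\mu'$ on $\{\pm1\}^k$ admits a $\beta$-biased $\xi$ with $D(\xi\|\mu')\le R$. Fix $\mu$ and put $P=\mu^{\otimes d}$. There is a constant $C$, independent of $d$, such that every set $U$ with $P(U)>1/2$ admits a pattern $N$ with*

$$
P\big(U\cap\{F_{N,w}\ge\beta_0\}\big)\ge e^{-Rd-C\sqrt d}\qquad\text{for all }w. \tag{12}
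$$

**Proof.** *Step 1: decomposition of a module.* Consider laws on the support of $\mu$, and write $\operatorname{Ent}$ for Shannon entropy. Let $\Phi(\omega)$ be the maximum of $\sum_y\alpha_y\operatorname{Ent}(\xi_y)$ over finite convex decompositions $\omega=\sum_y\alpha_y\xi_y$ into $\beta$-biased laws. Point masses are $\beta$-biased, so such decompositions exist. The maximum is attained by compactness and Carathéodory's theorem.

The function $\Phi$ is concave and $\mu$ lies in the relative interior of its domain. Hence there is a function $f$ with $\Phi(\omega)\le\mathbb E_\omega f$ for all $\omega$, with equality at $\mu$. Apply the hypothesis to $\mu'=e^{-f}/Z_f$, where $Z_f$ is the normalizing constant. The resulting $\xi$ has $\operatorname{Ent}(\xi)\le\Phi(\xi)\le\mathbb E_\xi f$, so

$$
R\ge D(\xi\|\mu')=\mathbb E_\xi f-\operatorname{Ent}(\xi)+\ln Z_f\ge\ln Z_f .
$$

An optimal decomposition of $\mu$ therefore satisfies

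$$
\sum_y\alpha_yD(\xi_y\|\mu)=\operatorname{Ent}(\mu)-\mathbb E_\mu f=\ln Z_f-D(\mu\|\mu')\le R .
$$

*Step 2: choice of a component.* Draw $\mathbf y=(y_1,\dots,y_d)$ with independent entries of law $\alpha$. Then draw $s$ from $P_{\mathbf y}=\bigotimes_j\xi_{y_j}$. The law of $s$ is $P$. The quantity $\ln(P_{\mathbf y}(s)/P(s))$ is a sum of $d$ bounded i.i.d. variables of mean at most $R$. By Chebyshev's inequality, it exceeds $Rd+C_1\sqrt d$ with probability at most $1/4$, for a suitable constant $C_1$. Thus some $\mathbf y$ has $P_{\mathbf y}(E)\ge1/4$, where

$$
E=\{s\in U:\ P_{\mathbf y}(s)\le e^{Rd+C_1\sqrt d}P(s)\}.
$$

*Step 3: restoring all biases.* Put $\gamma=(\beta-\beta_0)/3$. Consider cylinders $\mathcal C$ of positive $P_{\mathbf y}$-mass that fix the values of a set $J$ of modules. Choose one that maximizes $e^{-\gamma|J|}P_{\mathbf y}(E\mid\mathcal C)$. Comparison with $J=\emptyset$ gives

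$$P_{\mathbf y}(E\mid\mathcal C)\ge1/4,\qquad |J|\le(\ln4)/\gamma.$$

Let $Q=P_{\mathbf y}(\cdot\mid E\cap\mathcal C)$. For $j\notin J$, maximality and Bayes' formula show that the marginal of $Q$ on module $j$ is pointwise at most $e^\gamma\xi_{y_j}$. The coordinate means of these two laws therefore differ by at most $2(1-e^{-\gamma})\le2\gamma$. The modules in $J$ are deterministic under $Q$. Hence $Q$ is $(\beta_0+\gamma)$-biased.

Take $N_i=\operatorname{sign}\mathbb E_Qs_i$. For every $w$ we have $\mathbb E_QF_{N,w}\ge\beta_0+\gamma$ and $F_{N,w}\le1$, so $Q(F_{N,w}\ge\beta_0)\ge\gamma$.

Finally, let $\xi_{\min}$ be the least positive probability occurring in the finitely many laws $\xi_y$. The law $Q$ is supported on $U$ and satisfies

$$Q\le4\,\xi_{\min}^{-|J|}\,e^{Rd+C_1\sqrt d}\,P.$$

Since $|J|$ is bounded independently of $d$ and $U$, (12) follows. ∎

**Theorem 3.** *Let $1<c<2$, and let $K$ be a positive odd integer with $K<1/(2a)$. Then*

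$$
0.15\,a^{3/2}\le\Gamma(c)\le18(4+\ln K)K^{-3/2}.
$$

*In particular, $\Gamma(c)=O(a^{3/2}\ln(1/a))$ as $c\downarrow1$, and*

$$
\lim_{c\downarrow1}\frac{\ln\Gamma(c)}{\ln(c-1)}=\frac32 .
$$

**Proof.** The lower bound is in Theorem 1. For the upper bound, put $\beta=1/(2K)$, fix $\beta_0\in(a,\beta)$, and let $R$ be the right side of (8). By Theorem 2, Lemma 1 applies to every $P=\mu^{\otimes d}$.

The wrapper keeps a set $U$ containing all consistent vectors, starting with the whole cube. While $P(U)>1/2$, it runs the trial of Proposition 2 with the pattern given by Lemma 1. If a trial never ends, the state converges. Each completed trial removes mass at least $e^{-Rd-C\sqrt d}$ from $U$. Hence

$$H(P,c)\le e^{Rd+C\sqrt d}.$$

Take logarithms, divide by $kd$ and let $d\to\infty$. The largest allowed $K$ is at least $1/(2a)-2$, which gives the asymptotic statements. ∎

### 3.3 Comparison between the bounds

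For identically distributed independent channels, that is, $k=1$, the hypothesis of Lemma 1 holds with $R=I(\beta)$. Indeed, if the mean has magnitude below $\beta$, move it to the nearer of $\pm\beta$. The exponent is then at most $I(a)$. Fair signs attain it, by uniform weights, Chernoff's bound and Proposition 1. The rise from $a^2$ to $a^{3/2}$ is therefore caused by dependence inside the modules.

For $L(m,c)$, which involves no prior, a one-sample argument gives a weaker upper bound. Its order corresponds to the seed lower bound in [9].

Fix $a<\beta_0<\beta<1$, and let $s$ be uniform on the current set $U$. Choose $N$ maximizing $\mathbb E\prod_i(1+\beta N_is_i)$. The average of this quantity over $N$ is $1$, so the normalized product is a density bounded by $(1+\beta)^m$.

For a fixed $i$, write the maximum as $A_i+\beta B_i$, where $A_i=\mathbb E\prod_{j\ne i}(1+\beta N_js_j)$. Reversing $N_i$ shows that $B_i\ge0$. Under the new density, the mean of $N_is_i$ is therefore

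$$(B_i+\beta A_i)/(A_i+\beta B_i)\ge\beta.$$

As in Lemma 1, every completed trial removes at least a fraction $(\beta-\beta_0)(1+\beta)^{-m}$ of $U$. The true vector is never removed, so at most $m(1+\beta)^m/(\beta-\beta_0)$ trials end. Letting $\beta\downarrow a$ and using Theorem 1,

$$
0.15\,a^{3/2}\le\liminf_{m\to\infty}\frac{\ln L(m,c)}m\le\limsup_{m\to\infty}\frac{\ln L(m,c)}m\le\ln(1+a). \tag{13}
$$

We do not close the gap in (13). Theorem 2 holds for every law, but it bounds the logarithm of a density only on average, whereas the wrapper needs a pointwise bound. In Lemma 1, independence of the modules provides the passage from one to the other.

## 4. Example and application

### 4.1 A three-channel module

The covering-code prediction also fails at moderate values of $c$. Let $c=3/2$, so that $a=1/3$, and let $m=3d$. In each module, exactly one of the three signs is positive, at a uniformly random position.

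If $N$ is entirely negative on some module, uniform weights on that module give $F_{N,w}=1/3$. If $N$ has at least two positive entries in some module, equal weights on two of them give $F_{N,w}\le0$.

Otherwise, put weight $1/d$ on the positive entry of each module. Then $F_{N,w}>1/3$ requires more than $2d/3$ successes in $d$ independent draws with success probability $1/3$. By Chernoff's bound, this has probability at most $2^{-d/3}$.

Proposition 1 now gives

$$L(m,3/2)\ge2^{m/9}-1,$$

whereas $e^{mI(1/3)}<2^{0.082m}$.

### 4.2 Somewhere extractors

A map $\operatorname{Ext}:\{0,1\}^\ell\to\{\pm1\}^m$ is a one-bit *somewhere extractor* with $m$ seeds and error $\varepsilon$ for a class of sources if every source $Y$ in the class has an index $i$ with $|\mathbb E\operatorname{Ext}_i(Y)|\le2\varepsilon$. Equivalently, that output bit is within statistical distance $\varepsilon$ of uniform [9].

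**Corollary 1.** *Let $0<\varepsilon<1/4$ and $g\ge1$.*

*(a) Put $m=\lceil5\varepsilon^{-3/2}(g+\log_2(8/\varepsilon))\rceil$. If $\ell-g>\log_2(m/\varepsilon)$, there is a somewhere extractor with $m$ seeds and error $\varepsilon$ for all sources of min-entropy at least $\ell-g$.*

*(b) For the class of all sources of Shannon entropy at least $\ell-g$ bits, $\Omega(g\varepsilon^{-3/2}/\ln(1/\varepsilon))$ seeds are necessary. For all sufficiently large $\ell$, $O(g\varepsilon^{-3/2})$ seeds suffice.*

**Proof.** (a) Choose the $2^\ell$ values of $\operatorname{Ext}$ independently from $P_{m,\varepsilon}$, and put $t=\varepsilon2^{\ell-g}>m$. Fix $N$ and take $w$ from Theorem 1. By (5), the number of values with $F_{N,w}>\varepsilon$ has mean at most $t/6$. By Chernoff's bound, it reaches $t$ with probability at most $2^{-t}$. A union bound gives a map for which this number is below $t$ for all $2^m$ patterns.

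For a source $Y$ of min-entropy at least $\ell-g$, put $x=\mathbb E\operatorname{Ext}(Y)$ and choose $N$ with $N_ix_i=|x_i|$. Then

$$
\min_i|x_i|\le\mathbb E\,F_{N,w}(\operatorname{Ext}(Y))\le\varepsilon+t\,2^{-(\ell-g)}=2\varepsilon .
$$

(b) Let $\mu$ be the output law for a uniform input, and let $K$ be the largest odd integer below $1/(4\varepsilon)$. Take $\xi$ from Theorem 2, and reweight each input by $\xi/\mu$ evaluated at its output. The resulting source has entropy gap $D(\xi\|\mu)/\ln2$, and all its biases exceed $2\varepsilon$. Hence

$$18m(4+\ln K)K^{-3/2}>g\ln2,$$

which is the lower bound.

For the upper bound, take a power of two $a\in(\varepsilon,2\varepsilon]$ and $d=\lceil g\ln2/(0.19a)\rceil$ staircase modules. Then $m=kd=O(g\varepsilon^{-3/2})$. The law $P_{m,a}$ has dyadic probabilities, so for large $\ell$ it is the image of the uniform law under some map $\operatorname{Ext}$.

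Suppose an output law $\xi$ has all biases above $a$, and let $N$ be the signs of its means. The variational inequality for relative entropy and (7) give

$$
D(\xi\|P_{m,a})\ge\Lambda(\mathbb E_\xi F_{N,w}-a)+0.19ad>g\ln2 .
$$

By data processing, the source has Shannon entropy below $\ell-g$. ∎

## 5. Conclusions

This paper studied the switching cost of deterministic sign wrappers that preserve the nominal control magnitude. A plant that redistributes its load after each switch forces an exponent of at least $0.15(1-1/c)^{3/2}$ per input. For $c$ near one, this is of larger order than the covering-code rate. For modular priors, the task of stabilizing or excluding half of the prior mass has exactly the power $3/2$, up to a logarithmic factor. The same construction improves the seed count of one-bit somewhere extractors, and it is optimal up to a logarithm for Shannon-entropy sources.

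Two questions remain open. The first is whether the logarithm in Theorem 2 is necessary. The second is whether that theorem has a version with a pointwise density bound, which would close the gap in (13) up to logarithmic factors.

## References

[1] R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters*, 3:243–246, 1983.

[2] C. Wang, C. Wen, and L. Guo. Multivariable adaptive control with unknown signs of the high-frequency gain matrix using novel Nussbaum functions. *Automatica*, 111, 2020.

[3] T. R. Oliveira, A. J. Peixoto, and L. Hsu. Sliding mode control of uncertain multivariable nonlinear systems with unknown control direction via switching and monitoring function. *IEEE Trans. Automatic Control*, 55(4), 2010.

[4] M. G. Safonov and T.-C. Tsao. The unfalsified control concept and learning. *IEEE Trans. Automatic Control*, 42(6), 1997.

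[5] D. Angeli and E. Mosca. Lyapunov-based switching supervisory control of nonlinear uncertain systems. *IEEE Trans. Automatic Control*, 47(3), 2002.

[6] D. Gutiérrez-Oribio and I. Stefanou. Modular sign compensation for MIMO systems with unknown control direction: an exact nominal recovery approach. arXiv:2607.14839, 2026.

[7] X. Chen and E. Hazan. Black-box control for linear dynamical systems. In *Proc. COLT*, 2021.

[8] G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein. *Covering Codes*. North-Holland, 1997.

[9] D. Aggarwal, S. Guo, M. Obremski, J. Ribeiro, and N. Stephens-Davidowitz. Extractor lower bounds, revisited. In *Proc. APPROX/RANDOM*, 2020. ECCC TR19-173.

[10] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Mathematics*, 13(1):2–24, 2000.

[11] T. Bang. A solution of the "plank problem". *Proc. American Mathematical Society*, 2:990–993, 1951.

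[12] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

[13] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Computing*, 45(5):1835–1869, 2016.
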